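# How Much Variance Can a Behavior Policy Remove? Sharp Bounds in Terms of Environment Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The return of a policy is random for two reasons: the policy randomizes its actions, and the environment randomizes its states. A behavior policy controls only the actions. For nonnegative rewards, the optimal behavior policy has zero variance when the environment contributes no noise. We ask how much variance remains when the environment contributes a little. For every horizon $T$ and every share $\varepsilon$ of the on-policy variance due to the environment, we determine the exact worst-case fraction that remains. It is asymptotic to $2\sqrt{(T-1)\varepsilon}$ as $\varepsilon\to0$, and it reaches one at an explicit threshold close to $2/T$. For returns in $[0,1]$, we prove a horizon-free bound with leading term $\sqrt{V_\pi V_E\ln(1/V_E)}$, where $V_\pi$ is the on-policy variance and $V_E$ is its environment part. The logarithm is necessary, and the leading constant $1$ is optimal. The bound is achieved by an explicit behavior policy that needs only the ordinary action-value function and has importance weights bounded independently of the horizon.

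## 1. Introduction

Policies for inventory control, matching and other sequential problems are commonly evaluated by running them and averaging their returns. When runs are expensive, one can collect data with a different policy, the behavior policy, and reweight the rewards. Liu et al. (2023) derive the behavior policy $\mu^*$ that minimizes the variance of the per-decision importance sampling (PDIS) estimator. They express its gain over on-policy sampling as a recursive sum of nonnegative terms.

That expression does not tell a practitioner whether the gain will be large. A natural diagnostic is the decomposition $V_\pi=V_A+V_E$ of the on-policy variance into an action part and an environment part. For nonnegative rewards, the optimal variance $V_*$ vanishes when $V_E=0$. An ideal control variate removes $V_A$ and leaves exactly $V_E$. This suggests the following question.

*If actions cause almost all of the variance, can a behavior policy remove almost all of it, and how much must remain?*

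We answer it through four contributions.

1. **Exact worst case.** A scalar recursion gives the supremum of $V_*/V_\pi$ for every horizon and every environment share (Theorem 1 and Corollary 1). In particular, at horizon $200$, actions can cause $99\%$ of the variance while $\mu^*$ removes an arbitrarily small fraction.

2. **Horizon-free bound.** If returns lie in $[0,1]$, then for every $\delta\in(0,1]$,
$$V_*\le\sqrt{V_\pi\,(V_E+\delta)\,\bigl(8+\ln(1/\delta)\bigr)}$$
(Theorem 2). Conversely, $V_*\ge 2V_E^2$ (Proposition 1). Thus $V_*$ is small if and only if $V_E$ is small, uniformly over horizons and state spaces.

3. **Matching lower bounds.** For bounded returns, we determine the worst case up to universal constants in all parameter regimes. We also show that the leading constant above is optimal (Theorem 3).

4. **Approximation error and online sample complexity.** Our behavior policy can use any estimate of the action-value function with values in $[0,1]$. Its guarantee depends on the on-policy absolute error of that estimate and has no factor exponential in the horizon (Theorem 4).

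**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 treats a single decision. Section 5 gives the sequential results, and Section 6 extends them to learned value functions. Section 7 concludes. Proofs omitted from the main text appear in the appendix.

## 2. Related Work

**Behavior Policy Design.** Hanna et al. (2017) observe that trajectory-wise importance sampling admits a zero-variance behavior policy in deterministic domains with positive returns. They leave open the characterization of settings where adapting the behavior policy helps substantially. Liu et al. (2023) find the optimal policy for PDIS in general Markov decision processes (MDPs). Later work adds control variates (Liu et al. 2025), policy improvement (Goodall et al. 2025) and uncertain transitions (Chen et al. 2026).

The closest results to ours are the recursive comparisons of Liu et al. (2023, 2025). They show that $V_*\le V_\pi$, and that jointly optimizing the behavior policy and a control variate gives variance at most $\min\{V_*,V_E\}$. They do not compare $V_*$ with $V_E$, and we know of no earlier sharp comparison.

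**Importance Sampling and Control Variates.** When the whole transition law can be changed, zero-variance schemes for Markov processes are classical (see Awad et al. 2013). Choe et al. (2015) find optimal input distributions for single-stage simulators with uncontrollable noise. Henderson and Pasupathy (2026) optimize a sampling law and a control variate together. The quantity $V_E$ is the variance of the doubly robust estimator of Jiang and Li (2016) when it is run on-policy with exact value functions.

**Proof Techniques.** At each step, our policies use a defensive mixture in the sense of Hesterberg (1995). We analyze them with the special-function method of Burkholder (1984); see also Osękowski (2012). Related Lyapunov and subsolution arguments are standard in rare-event simulation (Dupuis and Wang 2007, Blanchet et al. 2012). Our contributions are the particular functions, the resulting mixture weights and the extremal instances.

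## 3. Background

An *instance* is a finite MDP with horizon $T$, together with a target policy $\pi$. We draw $S_0\sim p_0$. At times $t=0,\dots,T-1$, action $A_t$ yields reward $R_{t+1}=r(S_t,A_t)$ and successor $S_{t+1}\sim p(\cdot\mid S_t,A_t)$.

**We assume $r\ge0$ throughout.** Nonpositive rewards are symmetric. A sign condition is needed, since one decision with equally likely rewards $\pm1$ has $V_E=0$ and $V_*=V_\pi=1$.

Let $G\doteq\sum_tR_{t+1}$, $J\doteq\mathbb E_\pi[G]$ and $V_\pi\doteq\mathbb V_\pi(G)$. Let $v_t$ and $q_t$ be the state- and action-value functions of $\pi$, with $v_T=0$. We consider only states and actions reachable under $\pi$. Define
$$\omega_t(s,a)\doteq\mathbb V\bigl(v_{t+1}(S_{t+1})\mid S_t=s,A_t=a\bigr).$$
The *action variance* and the *environment variance* are
$$V_A\doteq\sum_t\mathbb E_\pi\bigl[\mathbb V_\pi(q_t(S_t,A_t)\mid S_t)\bigr],\qquad V_E\doteq\mathbb V(v_0(S_0))+\sum_t\mathbb E_\pi[\omega_t(S_t,A_t)].$$
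We often omit the arguments $S_t$ and $A_t$. The terms in
$$G-J=(v_0-J)+\sum_t(q_t-v_t)+\sum_t(R_{t+1}+v_{t+1}-q_t)$$
are orthogonal martingale differences, so $V_\pi=V_A+V_E$.

Put $\hat r_t\doteq q_t^2-(q_t-r)^2\ge0$. Starting from $N_T=0$, define
$$u_t(s,a)\doteq\hat r_t(s,a)+\mathbb E[N_{t+1}(S_{t+1})^2\mid s,a],\qquad N_t(s)\doteq\sum_a\pi_t(a|s)\sqrt{u_t(s,a)}.\tag{1}$$
Equivalently, $u_t=q_t^2+\omega_t+\mathbb E[N_{t+1}^2-v_{t+1}^2\mid s,a]$. The optimal behavior policy of Liu et al. (2023, Section 5.1) is $\mu_t^*\propto\pi_t\sqrt{u_t}$. Its PDIS estimator is unbiased and has conditional variance $N_t(s)^2-v_t(s)^2$. Hence
$$V_*=\mathbb E[N_0(S_0)^2]-J^2.$$

The policies $\mu$ that we construct have the same support as $\pi$ and remember one number, the likelihood ratio
$$L_0\doteq1,\qquad L_{t+1}\doteq L_t\,\frac{\mu_t(A_t\mid S_t,L_t)}{\pi_t(A_t\mid S_t)}.$$
The PDIS estimator (Precup et al. 2000) is $Y\doteq\sum_tR_{t+1}/L_{t+1}$. We write $V_\mu$ for its variance.

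**Lemma 1 (Second Moment).** *Every such policy satisfies*
$$\mathbb E_\mu[Y]=J,\qquad \mathbb E_\mu[Y^2]=\sum_t\mathbb E_\pi[\hat r_t/L_{t+1}],\qquad V_*\le V_\mu.$$

Appendix A.1 gives the proof. Every variance bound for our policies therefore also holds for $\mu^*$.

## 4. Residual Variance in Statistics

Consider one action $A\sim\pi$, followed by an observation with conditional mean $Q=q(A)\ge0$ and conditional variance $\omega(A)$. Let $x=\mathbb E[Q]>0$ and $\lambda\in(0,1)$. The defensive mixture with likelihood ratio $L=\lambda+(1-\lambda)Q/x$ gives variance
$$\mathbb E_\pi\!\left[\frac{\lambda^2(Q-x)^2+\omega(A)}{L}\right]\le\lambda\,\mathbb V(Q)+\frac{\mathbb E[\omega(A)]}{\lambda}.$$
Shrinking the action variance thus amplifies the environment variance.

Repeating this mixture at every step can drive $L_t$ down to $\lambda^t$. We instead let the mixture depend on the ratio accumulated so far. For $c\in(0,1)$, define the decreasing function
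$$f_c(z)\doteq\begin{cases}1+\dfrac{(1-c)^2}{z-c^2},&c^2\le z\le c,\\[2mm] 1/z,&z\ge c,\end{cases}$$
with the conventions $f_c(c^2)=\infty$ and $0\cdot\infty=0$.

**Lemma 2 (Defensive Step).**

*(a) If $0<c'\le c<1$ and $z\ge c^2$, then $1/z\le f_{c'}(z)\le f_c(z)$.*

*(b) Let $z>c^2$, and let $Q\ge0$ have mean $x>0$. Put $\beta=(z-\max\{c,z\}^2)_+$ and $Z=z+\beta(Q/x-1)$. Then $Z\ge c^2$ and*
$$\mathbb E[Q^2f_c(Z)]\le x^2f_c(z)+\mathbb V(Q).$$

*Proof.* For $b\in(0,1)$ and $z>b^2$, let $h_b(z)=1+(1-b)^2/(z-b^2)$. Cauchy–Schwarz gives $1/z\le h_b(z)$. The derivative of $(z-b^2)/(1-b)^2$ in $b$ is $2(z-b)/(1-b)^3$, so $h_b(z)$ is nondecreasing in $b$ when $b\ge z$. Hence
$$f_c(z)\le h_b(z)\qquad\text{whenever }c\le b<1\text{ and }z>b^2.\tag{2}$$
These two inequalities give (a).

For (b), if $z\ge1$ then $Z=z$, and the claim is immediate. Otherwise let $b=\max\{c,z\}$. Then $h_b(z)=f_c(z)$ and $Z-b^2=(z-b^2)Q/x\ge0$. By (2),
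$$Q^2f_c(Z)\le Q^2+\frac{(1-b)^2\,xQ}{z-b^2}.$$
The right side has mean $\mathbb V(Q)+x^2h_b(z)$. ∎

## 5. Residual Variance in Reinforcement Learning

### 5.1. From Potentials to Behavior Policies

Both upper bounds follow from one lemma. Its three conditions handle transitions, rewards and actions, respectively.

**Lemma 3 (Verification).** *Let $\mathcal X$ be $[0,1]$ or $[0,\infty)$, and suppose it contains all values of $q_t$. Let $I_0\subseteq\dots\subseteq I_T\subseteq(0,\infty)$ with $1\in I_0$. Suppose that functions $U_t:\mathcal X\times I_t\to\mathbb R$, with $U_t(0,l)=0$, and constants $\lambda,C>0$ satisfy the following.*

1. *For $t<T$, the function $x\mapsto U_t(x,l)-Cx^2$ is concave.*
2. *For $t\le T$, the function $x\mapsto U_t(x,l)-x^2/l$ is nondecreasing.*
3. *For $t<T$, $x>0$ and $l\in I_t$, there is $\beta=\beta_t(x,l)\in[0,l)$ with this property. For every finitely supported $Q\in\mathcal X$ with mean $x$, the variable $L=l+\beta(Q/x-1)$ lies in $I_{t+1}$, and*
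$$\mathbb E[U_{t+1}(Q,L)]\le U_t(x,l)+\lambda\,\mathbb V(Q).$$

*Let $\mu_t=\pi_t$ where $v_t(s)=0$, and otherwise let*
$$\mu_t(a\mid s,l)\doteq\pi_t(a|s)\left[1+\frac{\beta_t(v_t(s),l)}{l}\left(\frac{q_t(s,a)}{v_t(s)}-1\right)\right].\tag{3}$$
*Then $L_t\in I_t$ for all $t$, and*
$$V_\mu\le U_0(J,1)-J^2+\lambda V_A+CV_E.$$

*Proof.* Formula (3) defines a distribution with the same support as $\pi_t$. It updates $L_t$ as in Condition 3 with $Q=q_t(S_t,A_t)$, so $L_t\in I_t$ by induction. All expectations below are under $\pi$.

Condition on the history through $A_t$. Then $L_{t+1}$ is fixed, and $v_{t+1}$ has mean $q_t-r$ and variance $\omega_t$. Conditions 1 and 2 give, in turn,
$$\begin{aligned}\mathbb E[U_{t+1}(v_{t+1},L_{t+1})\mid S_0,\dots,A_t]&\le U_{t+1}(q_t-r,L_{t+1})+C\omega_t\\&\le U_{t+1}(q_t,L_{t+1})-\hat r_t/L_{t+1}+C\omega_t.\end{aligned}$$
For $t=T-1$, the first inequality holds because $v_T=0$. Next, Condition 3 gives
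$$\mathbb E[U_{t+1}(q_t,L_{t+1})\mid S_0,\dots,S_t]\le U_t(v_t,L_t)+\lambda\,\mathbb V(q_t\mid S_t).\tag{4}$$
If $v_t=0$, both sides of (4) vanish. Taking expectations and summing over $t$, Lemma 1 yields
$$\mathbb E_\mu[Y^2]\le\mathbb E[U_0(v_0,1)]+\lambda V_A+C\sum_t\mathbb E[\omega_t].$$
Finally, $\mathbb E[U_0(v_0,1)]\le U_0(J,1)+C\,\mathbb V(v_0)$ by Condition 1. ∎

### 5.2. The Exact Worst Case at a Fixed Horizon

For $\gamma\in(0,1)$, define $c_j=c_j(\gamma)>0$ by
$$c_0\doteq\gamma,\qquad c_{j+1}^2\doteq c_j^2+\frac{\gamma}{1-\gamma}(1-c_j)^2.\tag{5}$$
Then $c_1^2=\gamma$. The identity $c_j-c_{j+1}^2=(1-c_j)(c_j-\gamma)/(1-\gamma)$ shows by induction that
$$\gamma\le c_j<c_{j+1}<1,\qquad c_{j+1}^2\le c_j.\tag{6}$$

**Theorem 1 (Sharp Variance Inequality).** *Let $T\ge2$ and $\gamma\in(0,1)$. Every instance of horizon $T$ has a policy of the form (3) with*
$$V_*\le V_\mu\le c_{T-1}(\gamma)\left(V_A+\frac{V_E}{\gamma}\right).$$
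*No smaller constant than $c_{T-1}(\gamma)$ is valid for $V_*$, even with two actions.*

*Proof of the inequality.* Let $\mathcal X=[0,\infty)$, $\lambda=c_{T-1}$, $C=\lambda/\gamma$ and $I_t=[c_{T-t}^2/\lambda,\infty)$. Define
$$U_t(x,l)=\lambda x^2f_{c_{T-1-t}}(\lambda l)\quad(t<T),\qquad U_T(x,l)=x^2/l.$$
By (6), the sets $I_t$ increase and $1\in I_0$.

By (5) and (6), $f_{c_j}(c_{j+1}^2)=1/\gamma$. For $t<T$, the coefficient of $x^2$ in $U_t$ is therefore at most $C$ on $I_t$, which is Condition 1. Condition 2 follows from Lemma 2(a).

For Condition 3, apply Lemma 2(b) with $c=c_{T-1-t}$ and $z=\lambda l$, and set $L=Z/\lambda$. Then $L\in I_{t+1}$, and $U_{t+1}(Q,L)\le\lambda Q^2f_c(Z)$ by Lemma 2(a).

Since $U_0(J,1)=J^2$, Lemma 3 gives the inequality. ∎

Appendix A.2 proves sharpness. To interpret the theorem, let $\Phi_T(\varepsilon)$ be the supremum of $V_*/V_\pi$ over instances of horizon $T$ with $V_\pi>0$ and $V_E\le\varepsilon V_\pi$.

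**Corollary 1 (Exact Frontier and Threshold).** *For $T\ge2$ and $\varepsilon\in(0,1)$,*
$$\Phi_T(\varepsilon)=\inf_{0<\gamma<1}c_{T-1}(\gamma)\left(1-\varepsilon+\frac\varepsilon\gamma\right).\tag{7}$$

*(a) We have $\Phi_T(\varepsilon)\le2\sqrt{(T-1)\varepsilon}$. For fixed $T$, the two sides are asymptotic as $\varepsilon\to0$.*

*(b) Define $\varepsilon_0=1$ and $\varepsilon_{j+1}=\varepsilon_j-\varepsilon_j^2/2$. Then $\Phi_T(\varepsilon)=1$ if and only if $\varepsilon\ge\varepsilon_{T-1}$. Moreover, $\varepsilon_{T-1}\le2/(T+1)$ and $\varepsilon_{T-1}\sim2/T$.*

Appendix A.3 gives the proof. The thresholds for $T=2,3,4$ are $1/2$, $3/8$ and $39/128$. Below the threshold, $\mu^*$ removes a guaranteed fraction of the variance in every MDP. At or above it, no positive fraction is guaranteed.

### 5.3. A Horizon-Free Bound for Bounded Returns

The extremal instances for Theorem 1 use rare and very large rewards. For the rest of the main text, we assume that $G\in[0,1]$ almost surely under $\pi$. Other ranges follow by rescaling.

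**Theorem 2 (Horizon-Free Variance Bound).** *Let $\lambda\in(0,1)$, $\delta\in(0,1]$ and*
$$C\doteq\frac{8+\ln(1/\delta)}{4\lambda}.$$
*There is a policy of the form (3), with a rule $\beta(x,l)$ that depends only on $\lambda$ and $\delta$, such that $1/L_t\le C$ for all $t$ and*
$$V_\mu\le\lambda V_A+C(V_E+\delta).\tag{8}$$
*Consequently,*
$$V_*\le\sqrt{V_\pi(V_E+\delta)\bigl(8+\ln(1/\delta)\bigr)}.\tag{9}$$

The proof needs a second potential, which takes over when the likelihood ratio becomes small. For $x\ge0$ and $k\ge2$, let $\xi=\xi(x,k)\ge0$ solve $\xi e^\xi=xe^{k-2}$. Define
$$B(x,k)\doteq\begin{cases}x^2+2xe^{3-k},&\xi\le1,\\ x^2\,(2/\xi+1/\xi^2),&\xi\ge1.\end{cases}$$

**Lemma 4 (Potential for Small Ratios).** *Let $k\ge2$. The following hold for $x\in[0,1]$.*

*(a) $B(x,k)-x^2$ is concave in $x$ and is at most $e^{8-2k}$.*

*(b) $B(x,k)-2x^2/k$ is nondecreasing in $x$.*

*(c) If $k\le3$, then $B(x,k)\ge4x/k$. If $k\ge3$, then $0\le\partial_xB\le4$.*

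*(d) Let $k\ge3$, and let $Q\in[0,1]$ have mean $x>0$. Put $K=k+\max\{1,\xi\}(Q/x-1)$. Then $K\ge2$ and $\mathbb E[B(Q,K)]\le B(x,k)$.*

Appendix A.4 gives the proof.

*Proof of Theorem 2.* Take $\mathcal X=[0,1]$, $I_t=[1/C,\infty)$ and $U_t=U$ for all $t$, where
$$U(x,l)\doteq\min\Bigl\{\,2x/l,\quad C\,B(x,2Cl),\quad \lambda x^2f_\lambda(\lambda l)+C\delta\,\Bigr\}.\tag{10}$$
The third entry is omitted when $l<\lambda$. Note that $1/C\le\lambda<1$ and $U(0,l)=0$.

Two of the entries are sometimes redundant.

- If $2Cl\le3$, the second entry is at least the first, by Lemma 4(c).
- If $l\ge\lambda$, then $e^{8-4Cl}\le\delta$. By Lemma 4(a), the second entry is then at most $Cx^2+C\delta$. So the third entry can be dropped whenever $\lambda f_\lambda(\lambda l)>C$.

For each $l$, drop these redundant entries. Each remaining entry satisfies Conditions 1 and 2. This is immediate for the first, since $x\le1$. For the second, it is Lemma 4(a,b). For the third, it follows from $1/l\le\lambda f_\lambda(\lambda l)\le C$. Both conditions are preserved under minima.

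For Condition 3, choose $\beta$ according to the first remaining entry that attains the minimum:
$$\beta(x,l)=\begin{cases}0,&\text{first entry},\\ \max\{1,\xi(x,2Cl)\}/(2C),&\text{second entry},\\ \bigl(l-\lambda\max\{1,l\}^2\bigr)_+,&\text{third entry}.\end{cases}$$
In each case $L\ge1/C$, and the mean of that entry at $(Q,L)$ is at most $U(x,l)+\lambda\mathbb V(Q)$. The three cases use linearity, Lemma 4(d) and Lemma 2(b), respectively. Since $U$ is at most every entry of (10), Condition 3 holds.

The third entry gives $U(J,1)\le J^2+C\delta$, so Lemma 3 proves (8).

For (9), assume $V_\pi>0$ and take $\lambda^2=(V_E+\delta)(8+\ln(1/\delta))/(4V_\pi)$, using $V_A\le V_\pi$. If this number is at least $1$, then (9) already follows from $V_*\le V_\pi$. ∎

We now turn to sharpness. Let $\Psi_T(\sigma,w)$ be the supremum of $V_*$ over instances of horizon $T$ with returns in $[0,1]$, $V_\pi\le\sigma^2$ and $V_E\le w$.

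**Theorem 3 (Worst Case for Bounded Returns).** *Let $T\ge2$, $\sigma\in(0,1/2]$ and $0<w\le\sigma^2$.*

*(a) With $D\doteq\min\{T,\ \ln(1/w),\ \sigma^2/w\}$,*
$$\tfrac1{64}\,\sigma\sqrt{wD}\le\Psi_T(\sigma,w)\le4\,\sigma\sqrt{wD}.$$

*(b) If $\sigma\to0$, $w\ln(1/w)/\sigma^2\to0$ and $T/\ln(1/w)\to\infty$, then*
$$\Psi_T(\sigma,w)=(1+o(1))\,\sigma\sqrt{w\ln(1/w)}.$$

Appendix A.5 gives the proof. The lower bound uses a ladder of geometrically increasing rewards. In the recursion (1), the contributions of its rungs add up linearly. In $\sqrt{V_E}$, they add up only as a root sum of squares. Bounded returns leave room for logarithmically many rungs.

Environment variance also gives a lower bound on every instance.

**Proposition 1 (Converse).** *If returns lie in $[0,1]$, then $V_*\ge2V_E^2$. The exponent $2$ cannot be lowered.*

Appendix A.6 gives the proof.

## 6. Approximation Error and Online Sample Complexity

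Suppose offline data provide estimates $q_t^+$ with values in $[0,1]$. Let $v_t^+(s)\doteq\sum_a\pi_t(a|s)q_t^+(s,a)$. Let $\mu^+$ be the policy of Theorem 2 with $(q^+,v^+)$ substituted in (3). We condition on the offline data and measure the error by
$$\mathcal E\doteq\sum_t\mathbb E_\pi\bigl|q_t^+(S_t,A_t)-q_t(S_t,A_t)\bigr|.$$

**Theorem 4 (Online Sample Complexity).** *Under $\mu^+$, the estimator $Y$ is unbiased and lies in $[0,C]$. Its variance is at most*
$$\bar V\doteq\lambda V_A+C(V_E+\delta+9\mathcal E).$$
*The average of $n$ independent copies is within $\zeta$ of $J$ with probability at least $1-\alpha$ whenever*
$$n\ge\left(\frac{2\bar V}{\zeta^2}+\frac{2C}{3\zeta}\right)\ln\frac2\alpha.$$

*Proof.* Condition 3 applies with $Q=q_t^+$, so $L_t\ge1/C$ still holds. Hence $0\le Y\le CG\le C$, and Lemma 1 gives unbiasedness.

Each nonredundant entry of (10) is $4C$-Lipschitz in $x$, using Lemma 4(c) for the second. The same therefore holds for $U$. Condition on the history through $S_t$, and let $\Delta_t=\mathbb E_\pi[\,|q_t^+-q_t|\mid S_t]$. Then $|v_t^+-v_t|\le\Delta_t$ and
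$$\mathbb V(q_t^+)-\mathbb V(q_t)=\operatorname{Cov}(q_t^+-q_t,\ q_t^++q_t)\le2\Delta_t.$$
It follows that
$$\begin{aligned}\mathbb E[U(q_t,L_{t+1})]&\le U(v_t^+,L_t)+\lambda\mathbb V(q_t^+)+4C\Delta_t\\&\le U(v_t,L_t)+\lambda\mathbb V(q_t)+(8C+2\lambda)\Delta_t.\end{aligned}$$
Use this in place of (4) in the proof of Lemma 3. Since $2\lambda\le C$, the variance bound follows.

Finally, Bernstein's inequality (Boucheron et al. 2013) bounds the failure probability by $2\exp\{-n\zeta^2/(2\bar V+2C\zeta/3)\}$. ∎

The sample bound of Liu et al. (2023, Section 7) assumes uniform relative accuracy of a learned second-moment function and a positive lower bound on the true one. Its range term grows exponentially with $T$. Theorem 4 needs neither assumption, and its range term is $C$. Its error term is first order, however, whereas their local error term is second order.

## 7. Conclusion

We have determined how the zero-variance property of the optimal behavior policy degrades under environment noise. At a fixed horizon, the recursion (5) gives the exact worst case, and a share of about $2/T$ can erase the whole benefit. For bounded returns, a logarithm replaces the horizon. Where an ideal control variate leaves $V_E$, an ideal behavior policy can leave $\sqrt{V_\pi V_E\ln(1/V_E)}$, and asymptotically no more.

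These are worst-case results, and we have not tested the new policies empirically. It remains open whether Theorem 4 can be made second order in the estimation error while keeping its leading constants.

## References

Awad HP, Glynn PW, Rubinstein RY (2013) Zero-variance importance sampling estimators for Markov process expectations. *Mathematics of Operations Research* 38(2).

Blanchet J, Glynn PW, Leder K (2012) On Lyapunov inequalities and subsolutions for efficient importance sampling. *ACM Transactions on Modeling and Computer Simulation* 22(3).

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Burkholder DL (1984) Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12(3).

Chen C, Liu SD, Luo L, Chandra R, Jiang N, Zhang S (2026) Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146.

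Choe Y, Byon E, Chen N (2015) Importance sampling for reliability evaluation with stochastic simulation models. *Technometrics* 57(3).

Dupuis P, Wang H (2007) Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research* 32(3).

Goodall AW, Hamel-De le Court E, Belardinelli F (2025) Behaviour policy optimization: Provably lower variance return estimates for off-policy reinforcement learning. arXiv:2511.10843.

Hanna JP, Thomas PS, Stone P, Niekum S (2017) Data-efficient policy evaluation through behavior policy search. *ICML*.

Henderson SG, Pasupathy R (2026) Combining control variates and likelihood ratios for variance reduction in simulation. arXiv:2611.40226.

Hesterberg T (1995) Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37(2).

Jiang N, Li L (2016) Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

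Liu SD, Chen C, Ma W, Zhang S (2023) Efficient policy evaluation with offline data informed behavior policy design. arXiv:2301.13734, extended version.

Liu SD, Chen C, Zhang S (2025) Doubly optimal policy evaluation for reinforcement learning. *ICLR*.

Osękowski A (2012) *Sharp Martingale and Semimartingale Inequalities* (Birkhäuser).

Precup D, Sutton RS, Singh S (2000) Eligibility traces for off-policy policy evaluation. *ICML*.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

On histories through $A_t$, the law under $\mu$ has density $L_{t+1}$ with respect to the law under $\pi$. This gives unbiasedness. It also shows that, given such a history, $\sum_{j>t}R_{j+1}/L_{j+1}$ has $\mu$-mean $(q_t-r)/L_{t+1}$. Expanding the square,
$$\mathbb E_\mu[Y^2]=\sum_t\mathbb E_\mu\!\left[\frac{r^2+2r(q_t-r)}{L_{t+1}^2}\right]=\sum_t\mathbb E_\pi\!\left[\frac{\hat r_t}{L_{t+1}}\right].$$

Given the history through $S_t$, the $\pi$-mean of $L_{t+1}$ is $L_t$. By Cauchy–Schwarz, the conditional $\pi$-mean of $u_t/L_{t+1}$ is at least $N_t^2/L_t$. Hence, by (1),
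$$\mathbb E_\pi[\hat r_t/L_{t+1}]\ge\mathbb E_\pi[N_t^2/L_t]-\mathbb E_\pi[N_{t+1}^2/L_{t+1}].$$
Summing over $t$ gives $\mathbb E_\mu[Y^2]\ge\mathbb E[N_0^2]$. ∎

### A.2. Sharpness in Theorem 1

Write $g=1/\gamma-1$. For an instance with a deterministic initial state and $J>0$, let
$$N=N_0(S_0),\qquad W=V_A+V_E/\gamma,\qquad \chi=\frac{N^2}{W+J^2/\gamma}.$$

We extend such an instance by one step, using parameters $\eta,\tau\in(0,1)$ and $y>0$. The new initial state has two actions.

- *Stop* has target probability $\eta$. It pays $1$ and leads to an absorbing state with zero reward.
- *Go* pays $0$. With probability $\tau$, it leads to a copy of the old instance with rewards multiplied by $y/(N\sqrt\tau)$. Otherwise it leads to the absorbing state.

For *go*, the action value is $y\sqrt\tau J/N$, while $u=y^2$ and $\omega=(1-\tau)y^2J^2/N^2$. As $\tau\to0$, the new instance therefore has
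$$J'\to\eta,\qquad N'=\eta+(1-\eta)y,\qquad W'\to\eta(1-\eta)+(1-\eta)y^2/\chi.\tag{11}$$

We claim that for each $j\ge1$ there are instances of horizon $j$ with $\chi\to c_j^2$. For $j=1$, a sure reward of $1$ has $\chi=\gamma=c_1^2$.

Suppose the claim holds for $j$. Put $c=c_j$, $y=c$ and $\eta=(1-c)/(gc)$. Then $\eta\in(0,1)$ because $\gamma<c<1$, and $1+g\eta=1/c$. In the limit, (11) gives
$$W'+J'^2/\gamma\to\eta(1+g\eta)+1-\eta=N'/c.$$
Hence $\chi'\to cN'=c^2+(1-c)^2/g=c_{j+1}^2$, which proves the claim.

Finally, extend instances of horizon $T-1$ with $\chi\to c^2$, where $c=c_{T-1}$. Use $y=c$ and an arbitrary $\eta$. By (11),
$$\frac{V_*'}{W'}=\frac{N'^2-J'^2}{W'}\longrightarrow\frac{2\eta c+(1-\eta)c^2}{1+\eta}.$$
This tends to $c$ as $\eta\to1$. ∎

### A.3. Proof of Corollary 1

Again let $g=1/\gamma-1$, so that $V_A+V_E/\gamma=V_\pi+gV_E$. Theorem 1 gives "$\le$" in (7).

For the reverse inequality, take two instances with $V_\pi>0$ and rescale both to have $J=1$. Choosing between them through the initial distribution averages each of $V_\pi$, $V_E$ and $V_*$. The set of attainable pairs $(V_E/V_\pi,V_*/V_\pi)$ is therefore convex. So $\Phi_T$ is concave, nonnegative and nondecreasing on $[0,1]$.

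Take a supporting line of $\Phi_T$ at $\varepsilon$, with intercept $\alpha_0\ge0$ and slope $\alpha_1\ge0$. For any $\eta>0$, every instance satisfies
$$V_*\le(\alpha_0+\eta)(V_\pi+gV_E),\qquad\text{where }g=\frac{\alpha_1+\eta}{\alpha_0+\eta}.$$
By sharpness in Theorem 1, $c_{T-1}\le\alpha_0+\eta$ for this $g$. Thus $c_{T-1}(1+g\varepsilon)\le\Phi_T(\varepsilon)+2\eta$, which proves (7).

**Part (a).** We have $c_1^2=\gamma$, and each increment in (5) is at most $\gamma$. Hence $\gamma\le c_j^2\le j\gamma$ for $j\ge1$. Taking $\gamma=\varepsilon$ in (7) gives the upper bound.

Since $c_{T-1}\ge\sqrt\gamma$, near-minimizers in (7) have $\gamma\to0$ as $\varepsilon\to0$. In that limit, $c_{T-1}^2/\gamma\to T-1$ by (5). The matching lower bound now follows from
$$\sqrt\gamma\,(1-\varepsilon+\varepsilon/\gamma)\ge2\sqrt{\varepsilon(1-\varepsilon)}.$$

**Part (b).** Define $z_j=z_j(g)\in(0,1]$ by $c_j=1/(1+gz_j)$, so that $z_0=1$. Since $\Phi_T\le1$, formula (7) shows that $\Phi_T(\varepsilon)=1$ exactly when $\varepsilon\ge\sup_{g>0}z_{T-1}(g)$.

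With $\tau=\sqrt{1+gz_j^2}$, recursion (5) reads $c_{j+1}=\tau c_j$. Equivalently,
$$z_j-z_{j+1}=z_j^2\,\frac{1+gz_j}{\tau(\tau+1)}.$$
The fraction is at least $1/2$, because $\tau(\tau+1)\le2\tau^2\le2(1+gz_j)$. It tends to $1/2$ as $g\to0$. Since $z-z^2/2$ increases on $[0,1]$, induction gives $z_j\le\varepsilon_j$, with equality in the limit $g\to0$.

Finally, $1/\varepsilon_{j+1}-1/\varepsilon_j=1/(2-\varepsilon_j)$ is at least $1/2$ and tends to $1/2$. This gives the last two claims. ∎

### A.4. Proof of Lemma 4

For $\xi\ge1$, we have $x=\xi e^{\xi+2-k}$ and $B=(2\xi+1)e^{2(\xi+2-k)}$. Differentiating in $\xi$ gives
$$\partial_xB=4x/\xi,\qquad\partial_x^2B=4/(1+\xi)\le2.$$
For $\xi\le1$, we have $\partial_xB=2x+2e^{3-k}$ and $\partial_x^2B=2$. At $\xi=1$, where $x=e^{3-k}$, both branches have value $3x^2$ and derivative $4x$.

Thus $B-x^2$ is concave on $[0,\infty)$. Its derivative vanishes at $\xi=2$, where its value is $e^{8-2k}$. This proves (a).

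If $\xi\ge1$ and $x\le1$, then $e^\xi\le\xi e^\xi\le e^{k-2}$, so
$$\xi\le k-2.\tag{12}$$
Hence $\partial_xB\ge4x/k$ on both branches, which proves (b).

If $k\le3$, then $\xi\le1$ and $B\ge2x\ge4x/k$. If $k\ge3$, both formulas for $\partial_xB$ lie in $[0,4]$. This proves (c).

For (d), the bound $K\ge2$ follows from (12) and $k\ge3$. We will use
$$2ze^{1-z}\le1+2z-z^2\qquad(0\le z\le1).\tag{13}$$
Indeed, the right side minus the left side vanishes at $z=1$ and has derivative $2(1-z)(1-e^{1-z})\le0$.

For $0<\xi\le1$, we have $B=x^2(1+2e^{1-\xi}/\xi)$. So (13) shows that
$$B\le x^2(2/\xi+1/\xi^2)\qquad\text{for all }\xi>0.\tag{14}$$

Put $y=Q/x$ and $\xi'=\xi(Q,K)$. We bound $B(Q,K)$ by an affine function of $y$ that equals $B(x,k)$ at $y=1$. Since $\mathbb E[y]=1$, this suffices.

**Case 1: $\xi\ge1$.** Here $\xi'e^{\xi'}=\xi y\,e^{\xi y}$, so $\xi'=\xi y$. By (14),
$$B(Q,K)\le x^2(2y/\xi+1/\xi^2).$$
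This also holds at $y=0$, where the left side vanishes.

**Case 2: $\xi<1$.** Let $\nu=e^{1-\xi}/\xi>1$. Then $B(x,k)=x^2(1+2\nu)$ and $\xi'e^{\xi'}=ye^y/\nu$. We show that
$$B(Q,K)\le x^2(2y-1+2\nu).\tag{15}$$

Suppose first that $\xi'\le1$. Then $B(Q,K)=x^2(y^2+2\nu ye^{1-y})$, and (15) becomes
$$(y-1)^2\le2\nu(1-ye^{1-y}).$$
The factor $1-ye^{1-y}$ is nonnegative. For $y\le1$, the inequality follows from (13) and $\nu>1$. For $y>1$, the condition $\xi'\le1$ gives $\nu\ge ye^{y-1}$. The right side is then at least $2y(e^{y-1}-y)\ge(y-1)^2$.

Suppose next that $\xi'>1$. Since $\nu>1$, we have $\xi'<y$. Put $\tau=y/\xi'>1$ and $d=y-\xi'\ge\tau-1$. Then $\nu=\tau e^d$ and $y(\tau-1)=\tau d$. Therefore
$$\begin{aligned}B(Q,K)/x^2-(2y-1)&=2y(\tau-1)+\tau^2+1\\&=2\tau d+2\tau+(\tau-1)^2\\&\le2\tau(1+d+d^2/2)\le2\nu.\end{aligned}$$
This proves (15). ∎

### A.5. Proof of Theorem 3

Let $\ell=\ln(1/w)\ge\ln4$.

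**Upper bounds.** We have $V_*\le\sigma^2$. Corollary 1(a) gives $V_*\le2\sigma\sqrt{Tw}$. Inequality (9) with $\delta=w$ gives $V_*\le4\sigma\sqrt{w\ell}$. Together these prove the upper bound in (a). For (b), use (9) with $\delta=w/\ell$.

**The ladder.** Take an integer $m\ge1$ and numbers $\theta>0$ and $\eta\in(0,1)$. Put $H=m\tanh(\theta/2)$. Suppose that
$$m+1\le T,\qquad\sigma^2\le\eta,\qquad Hw\le\eta^2\sigma^2,\qquad e^{2m\theta}Hw\le\eta^3.\tag{16}$$
We prove that
$$\Psi_T(\sigma,w)\ge2(1-\eta)^{3/2}\left(1-\frac\eta2-\frac1H\right)\sigma\sqrt{Hw}.\tag{17}$$

Let $h=\sqrt{Hw/\eta^3}$, $b=\sigma\sqrt{(1-\eta)/\eta}$ and $\tau=\eta/m$. There is an initial state, an absorbing state with zero reward, and rungs $0,\dots,m-1$. *Stop* always leads to the absorbing state, and *go* always pays $0$.

- At the initial state, *stop* has target probability $1-\eta$ and pays $b$. *Go* leads to rung $0$.
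- At rung $j$, *stop* has target probability $\tau$ and pays $h_j=he^{j\theta}$. *Go* leads to rung $j+1$ with probability $e^{-2\theta}$, and otherwise to the absorbing state. Rung $m$ denotes the absorbing state.

Each trajectory receives at most one nonzero reward, and that reward is at most $1$ by (16).

At rung $j$, write the value as $h_j\bar v_j$ and the quantity $N$ of (1) as $h_j\bar N_j$. Write the on-policy second moment of the return as $h_j^2\bar M_j$. Write the expected sum of the remaining $\omega$ terms as $h_j^2\bar w_j$. All four vanish at $j=m$, and
$$\begin{aligned}\bar v_j&=\tau+(1-\tau)e^{-\theta}\bar v_{j+1},&\bar N_j&=\tau+(1-\tau)\bar N_{j+1},\\ \bar w_j&=(1-\tau)\bigl[(1-e^{-2\theta})\bar v_{j+1}^2+\bar w_{j+1}\bigr],&\bar M_j&=\tau+(1-\tau)\bar M_{j+1}.\end{aligned}$$
It follows that $\bar v_j\le\bar N_j$ and
$$\bar v_j\le\frac{\tau}{1-e^{-\theta}}\le\frac\eta H,\qquad\bar w_0\le\frac{m\tau^2}{\tanh(\theta/2)}=\frac{\eta^2}H,\qquad\eta-\frac{\eta^2}2\le\bar N_0=\bar M_0\le\eta.$$

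Hence $V_E=\eta h^2\bar w_0\le w$. Also, by (16),
$$V_\pi\le\mathbb E_\pi[(G-b)^2]\le\eta(b^2+h^2\eta)=(1-\eta)\sigma^2+Hw/\eta\le\sigma^2.$$
Finally,
$$\begin{aligned}V_*&=\bigl((1-\eta)b+\eta h\bar N_0\bigr)^2-\bigl((1-\eta)b+\eta h\bar v_0\bigr)^2\\&\ge2(1-\eta)\,\eta\,bh\,(\bar N_0-\bar v_0).\end{aligned}$$
Since $\eta^2bh=\sigma\sqrt{(1-\eta)Hw}$, this gives (17).

**Lower bound in (b).** Fix $\eta\in(0,1)$, and take $\theta=\eta$ and $m=\lfloor(1-\eta)\ell/(2\eta)\rfloor$. Then $H\le\ell/4$ and $e^{2m\theta}Hw\le w^\eta\ell\to0$. So (16) eventually holds. Moreover,
$$\frac H\ell\longrightarrow(1-\eta)\,\frac{\tanh(\eta/2)}{2\eta}.$$
This limit tends to $1/4$ as $\eta\to0$, so (17) proves the claim.

**Lower bound in (a).** Suppose $D\ge64$. Take $\eta=1/4$, $\theta=\ln3$ and $m=\lfloor D/8\rfloor$. Then $H=m/2$ satisfies $\max\{4,D/32\}\le H\le D/16$. Also,
$$e^{2m\theta}Hw\le9^m(m/2)e^{-8m}\le1/64.$$
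Thus (16) holds, and (17) gives $\Psi_T\ge\sigma\sqrt{wD}/8$.

Suppose $D<64$. Use two equally likely initial actions. One pays $\sigma$ and terminates. The other leads, with probability $1/4$, to a state that pays $\sqrt w$ once, and otherwise yields nothing. Then $V_E=3w/32$ and $V_\pi\le\sigma^2/2+w/8\le\sigma^2$. Moreover,
$$V_*=\left(\frac\sigma2+\frac{\sqrt w}4\right)^2-\left(\frac\sigma2+\frac{\sqrt w}8\right)^2\ge\frac{\sigma\sqrt w}8\ge\frac{\sigma\sqrt{wD}}{64}.\qquad∎$$

### A.6. Proof of Proposition 1

Let $w_t(s)$ and $w_t(s,a)$ be the conditional $\pi$-expectations of $\sum_{j\ge t}\omega_j$. Each is at most the corresponding conditional variance of the return, and hence at most $1/4$.

We show by backward induction that $N_t(s)^2-v_t(s)^2\ge2w_t(s)^2$. This is trivial at $t=T$. For the inductive step, write $w=w_t(s,a)$. Jensen's inequality and $w\le1/4$ give
$$u_t-q_t^2=\omega_t+\mathbb E[N_{t+1}^2-v_{t+1}^2\mid s,a]\ge\omega_t+2(w-\omega_t)^2\ge2w^2.\tag{18}$$
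By convexity of the Euclidean norm,
$$N_t(s)\ge\sum_a\pi_t(a|s)\sqrt{q_t(s,a)^2+2w_t(s,a)^2}\ge\sqrt{v_t(s)^2+2w_t(s)^2}.$$
This completes the induction. Applying the computation (18) to the initial draw, with $\mathbb V(v_0)$ in place of $\omega_t$ and $V_E$ in place of $w$, gives $V_*\ge2V_E^2$.

For the exponent, let an action of probability $\eta$ lead to a return of $0$ or $1$, decided by a fair transition. Let the other action yield $0$. Then $V_E=\eta/4$ and $V_*=\eta^2/4=4V_E^2$. ∎
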